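\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bt}{{\bm{\tau}}}
\newcommand{\ut}{\underline{\tau}}
\newcommand{\Sp}{\mathcal{S}^{k-1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{\bf Sharp Posterior Consistency for Multiple-Output Quantile Hyperplanes and Contours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends posterior consistency in multiple-output quantile regression from one hyperplane to all hyperplanes and to the contour they enclose. In the location model the hyperplane posteriors are consistent uniformly in the direction if and only if the response has a finite mean. The contour needs much less. Under a flat or double exponential prior, and outside a degenerate case, some regular grid of directions gives a consistent contour if and only if the response has a finite logarithmic moment. Under a normal prior a moment of order $1/2$ suffices and cannot be weakened. For a smooth Tukey depth contour in $k$ dimensions and a response with finite mean, the best contraction rate over all choices of directions is $\sigma_*\sqrt{(k-1)\log n/(2n)}$, with $\sigma_*$ explicit. Coupling the draws across directions removes the logarithm. The sufficient conditions for consistency also cover models with covariates.
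\end{abstract}

\section{Introduction}

Quantile regression \citep{koenker78} is usually made Bayesian through an asymmetric Laplace working likelihood \citep{yu01}. \citet{gug19} applied this device to the directional quantiles of \citet{hallin10}. For a response $\Y\in\Re^k$ and a depth $\tau$, each direction gives one hyperplane. Together the hyperplanes enclose the $\tau$-quantile region, which is the Tukey depth region when there are no covariates. Theorem 1 of \citet{gug19}, proven by the method of \citet{sriram13}, says that the posterior of one hyperplane is consistent when the data are bounded. \citet{santos20} extended the model to additive predictors and noncrossing contours.

For a single direction more is now known. Theorem 3 of \citet{miller21} on convex losses replaces boundedness by a first moment. Rates and normal approximations for loss-based posteriors are given by \citet{chernozhukov03} and \citet{syring23}, and by \citet{bhattacharya22} for geometric quantiles. These results do not determine the behavior of a contour, which involves a growing number of posteriors. On the frequentist side, empirical depth regions converge at rate $n^{-1/2}$ without moment conditions \citep{brunel19}, and strong limit theorems are given by \citet{ilienko23}. In the discretization studied by \citet{brunel19} the researcher chooses the normal of each hyperplane. In the Bayesian model the normal is drawn from the posterior, and without a first moment it need not converge.

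This paper presents three improvements of the consistency theorem. First, under a first moment, consistency holds uniformly over directions and depths. The joint posterior of $M_n$ hyperplanes is consistent exactly when $\log M_n=o(n)$. In the location model the first moment is necessary for uniform consistency (Theorem \ref{thm:hyp}). Second, the contour remains consistent when the hyperplanes do not. The moment it needs depends on the tails of the prior, and no moment is needed for a flat prior with directions chosen from the data (Theorems \ref{thm:con} and \ref{thm:nec}). Third, the contraction rate of the contour is found with its constant and optimized over all sets of directions (Theorem \ref{thm:rate}). For example, with spherical Cauchy data and a normal prior, the hyperplane posterior is almost surely inconsistent in every direction, while the contour contracts at rate $\sqrt{\log n/n}$.

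\section{Bayesian multiple-output quantile regression}

This section gives the notation and then treats hyperplanes (Section \ref{sec:hyp}), contours (Section \ref{sec:con}) and rates (Section \ref{sec:rate}). All proofs are in the appendix.

Let $\Y\in\Re^k$ with $k\ge2$, let $\X\in\Re^p$, and put $\W=(1,\X')'$. The location model is the case $p=0$. A quantile is indexed by $\bt=\tau u$, with $\tau\in(0,1)$ and $u$ in the unit sphere $\Sp$. Let $[u\;\Gamma_u]$ be an orthogonal matrix. The model regresses $u'\Y$ on an intercept, $\Gamma_u'\Y$ and $\X$, with coefficients $\alpha$, $\beta_y$ and $\beta_x$. Set
\[
c=u-\Gamma_u\beta_y,\qquad g=(\alpha,\beta_x')',\qquad \theta=(c,g).
\]
This identifies the parameter space isometrically with $\Theta_u=\{(c,g):u'c=1\}$. Throughout, $\theta=\ell\cdot(v,s)$ where $\ell=\|c\|\ge1$. Thus $v$ is the unit normal of the hyperplane and $s$ is its offset.

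The residual is $r(\theta)=c'\Y-g'\W$, with value $r_i(\theta)$ at observation $i$. With $\rho_\tau(x)=x(\tau-1_{(x<0)})$ and prior $\Pi_\bt$, the posterior of \citet{gug19} is
\[
d\Pi^n_\bt(\theta)\propto e^{-nL_n(\theta)}\,d\Pi_\bt(\theta),\qquad
L_n(\theta)=\frac1n\sum_{i=1}^n\rho_\tau(r_i(\theta)).
\]
It is written $\Pi_u^n$ when $\tau$ is fixed. Several hyperplanes are estimated together with the aggregate likelihood of \citet[Section 3.1]{gug19} and independent priors. The joint posterior $\Pi^n$ is then the product of the individual ones.

\subsection{Hyperplanes}\label{sec:hyp}

The first two assumptions concern the data.

\begin{assumption}\label{a:iid}
The pairs $(\Y_i,\X_i)$, $i\ge1$, are independent copies of $(\Y,\X)$.
\end{assumption}

\begin{assumption}\label{a:den}
$(\Y,\X)$ has a Lebesgue density that is positive on a connected open set of probability one, and $E\|\X\|<\infty$.
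\end{assumption}

No moment of $\Y$ has been assumed. If $E\|\Y\|<\infty$, then $E\rho_\tau(r(\theta))$ has a unique minimizer $\theta_{\bt0}$ on $\Theta_u$ (Lemma \ref{l:pop}). Let $\cK$ be a compact subset of $\{\bt:0<\|\bt\|<1\}$. The next assumption is a uniform version of the usual condition on the prior.

\begin{assumption}\label{a:supp}
For every $\delta>0$, $\inf_{\bt\in\cK}\Pi_\bt(\|\theta-\theta_{\bt0}\|<\delta)>0$. Almost surely there is a $j$ with $\sup_{\bt\in\cK}\int e^{-jL_j}d\Pi_\bt<\infty$.
\end{assumption}

The second part is automatic for proper priors. The converses and the results on contours use log-concave priors.

\begin{assumption}\label{a:lc}
$\Pi_\bt$ has density proportional to $e^{-V_\bt}$, where $V_\bt\ge0$ is convex on $\Theta_u$. There are $A<\infty$ and $\nu\in\{0,1\}$, free of $\bt$, such that $V_\bt(u,0)\le A$ and
\[
|V_\bt(\theta)-V_\bt(\tilde\theta)|\le A\max(\|\theta\|,\|\tilde\theta\|)^\nu\,\|\theta-\tilde\theta\|.
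\]
\end{assumption}

Flat and double exponential priors have $\nu=0$ and normal priors have $\nu=1$, provided the centers and inverse scales are bounded in $\bt$.

\begin{theorem}\label{thm:hyp}
Suppose Assumptions \ref{a:iid} and \ref{a:den} hold.

a) Suppose $E\|\Y\|<\infty$ and Assumption \ref{a:supp} or \ref{a:lc} holds. For each $\epsilon>0$ there is a $b>0$ such that, almost surely for all large $n$,
\[
\sup_{\bt\in\cK}\Pi^n_\bt(\|\theta-\theta_{\bt0}\|\ge\epsilon)\le e^{-bn}.
\]

b) Suppose $E\|\Y\|<\infty$ and Assumption \ref{a:lc} holds. Let $\cK_n\subset\cK$ be nonrandom with $M_n$ elements. Then $\Pi^n(\max_{\bt\in\cK_n}\|\theta_\bt-\theta_{\bt0}\|\ge\epsilon)\to0$ a.s.\ for every $\epsilon>0$ if and only if $\log M_n=o(n)$.

c) Suppose $p=0$, $E\|\Y\|=\infty$ and Assumption \ref{a:lc} holds, and fix $\tau$. Almost surely there is no family $(\theta^0_u)$ such that $\sup_u\Pi_u^n(\|\theta-\theta^0_u\|\ge\epsilon)\to0$ for every $\epsilon>0$. If $\Y$ is also spherically symmetric about the origin, then almost surely there is no $u$ for which $\Pi^n_u$ converges to a point mass.
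\end{theorem}

The proof is in Appendix \ref{app:1}. Under Assumption \ref{a:supp}, part a uses only first moments and uniqueness of $\theta_{\bt0}$. Taking $\cK$ to be one point therefore recovers Theorem 1 of \citet{gug19}. Part c holds because one observation infinitely often outweighs all earlier ones, and most hyperplanes then turn parallel to it.

\subsection{Contours}\label{sec:con}

Fix $\tau$ and a covariate value $x_0$, and put $\bar x=(1,x_0')'$. For $v\in\Sp$ let $\gamma(v)$ minimize $E[\rho_\tau(v'\Y-g'\W)-\rho_\tau(v'\Y)]$ over $g$. Put $q(v)=\gamma(v)'\bar x$ and
\[
R=\{y:v'y\ge q(v)\text{ for all }v\in\Sp\}.
\]
This definition needs no moment of $\Y$. For $p=0$ it gives the Tukey depth region \citep{kong12}. Under a first moment it gives the region of \citet{hallin10}; see \citet{paindaveine11} or Lemma \ref{l:pop}.

Let $U_n\subset\Sp$ be a set of $M_n$ directions, with mesh $h_n=\sup_{u\in\Sp}\operatorname{dist}(u,U_n)$. The sets are \emph{regular grids} if they are nonrandom, $h_n\to0$, and distinct points of $U_n$ are at least a fixed positive multiple of $h_n$ apart. Equally spaced directions on the circle are an example. A draw from $\Pi^n$ gives normals $v_j$, offsets $s_j$ and the region
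\[
R_n=\bigcap_{j\le M_n}\{y:v_j'y\ge s_j'\bar x\}.
\]
Let $D_n$ be the Hausdorff distance between $R_n$ and $R$, with $D_n=\infty$ if $R_n$ is empty. The contour is called \emph{consistent} if $\Pi^n(D_n>\epsilon)\to0$ a.s.\ for every $\epsilon>0$.

Two sample quantities are needed. The first is $m_n=n^{-1}\sum_i\|(\Y_i,\W_i)\|\ge1$. For the second, let $\gamma_n(v)$ minimize $L_n(v,\cdot)$. Optimality gives subgradients $\psi_i\in\partial\rho_\tau(r_i(v,\gamma_n(v)))$ with $\sum_i\psi_i\W_i=0$. These are the centered regression rank scores of \citet{gutenbrunner92}. Define
\[
z_n(v)=\frac1n\sum_i\psi_i\Y_i,\qquad u_n(v)=z_n(v)/\|z_n(v)\|.
\]

\begin{theorem}\label{thm:con}
Suppose Assumptions \ref{a:iid}, \ref{a:den} and \ref{a:lc} hold, $R$ has nonempty interior and $\log M_n=o(n)$.

a) Suppose $\nu=0$ or $E\|\Y\|^{1/2}<\infty$. If $h_nm_n\to0$ a.s., the contour is consistent. Regular grids with $\log M_n=o(n)$ and $h_nm_n\to0$ a.s.\ exist whenever $E\log(1+\|\Y\|)<\infty$.

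b) Suppose $\nu=0$ and $h_n\to0$. If the directions $u_n(v)$, $v\in U_n$, are used in place of $U_n$, the contour is consistent with no moment condition on $\Y$.
\end{theorem}

The proof, in Appendix \ref{app:2}, has two steps. Whatever normal $v$ is drawn, the offset is close to $\gamma(v)$. Also, a direction near $u_n(v^*)$ produces a normal near $v^*$. The normals therefore fill the sphere even when none of them converges.

The next theorem shows that the moment conditions in part a are sharp. A boundary point of a convex body is \emph{regular} if it has only one supporting hyperplane. The inward unit normal at such a point is a \emph{regular normal}. The body is a \emph{prism} if all but at most two of its regular normals are orthogonal to some nonzero vector. In the plane the prisms are the triangles and the quadrilaterals with two parallel sides.

\begin{theorem}\label{thm:nec}
Suppose $p=0$, Assumptions \ref{a:iid}, \ref{a:den} and \ref{a:lc} hold, and the $U_n$ are regular grids.

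a) If $R$ has nonempty interior and is not a prism, consistency of the contour implies $E\log(1+\|\Y\|)<\infty$ and $\log M_n=o(n)$.

b) Let $\tau<1/2$ and let every prior on $(\alpha,\beta_y)$ be $N(0,\varsigma^2I_k)$. There is an $\eta>0$ with the following property. Let $\Y=\mathbf Z+\xi\mathbf e_1$, where $\mathbf Z\sim N(0,I_k)$, $\mathbf e_1$ is the first coordinate vector, $\xi$ is independent of $\mathbf Z$ and $Pr(\xi\ne0)\le\eta$. If $E\|\Y\|^{1/2}=\infty$, the contour is not consistent.
\end{theorem}

The proof is in Appendix \ref{app:3}. The exponent $1/2$ arises as follows. The log likelihood is of order at least $n\ell$ and a normal log prior is of order $\ell^2$, while $\ell$ can be as large as $m_n$. The prior is therefore negligible when $m_n=o(n)$, which holds almost surely exactly when $E\|\Y\|^{1/2}<\infty$.

\subsection{Contraction rate}\label{sec:rate}

The last assumption makes the contour smooth.

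\begin{assumption}\label{a:sm}
$p=0$, and $R$ is a convex body with $C^2$ boundary of positive curvature. The density of $\Y$ is bounded away from zero near $\partial R$. Each $v'\Y$ has a density $f_v(t)$, positive and jointly continuous near $\{(v,q(v)):v\in\Sp\}$.
\end{assumption}

Nondegenerate normal, Student and Cauchy laws satisfy this for $\tau<1/2$. Put $\Delta_n=\sqrt{2\log M_n/n}$ and $\bar\sigma=\max_vf_v(q(v))^{-1/2}$. When $E\|\Y\|<\infty$, write $\theta_{\bt0}=\ell_u\cdot(v_u,q(v_u))$ and put
\[
\sigma(u)=\{\ell_u f_{v_u}(q(v_u))\}^{-1/2},\qquad \sigma_*=\max_u\sigma(u).
\]
The condition on the directions and tails is
\begin{equation}\label{e:grid}
\log M_n=o(n),\qquad h_nm_n^2=O(n^{-1/4}),\qquad m_n^\nu=O(n^{1/2})\qquad\text{a.s.}
\end{equation}
Under a first moment the last two parts reduce to $h_n=O(n^{-1/4})$. For Cauchy data, regular grids with $h_n\asymp n^{-1/3}$ satisfy \eqref{e:grid}.

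\begin{theorem}\label{thm:rate}
Suppose Assumptions \ref{a:iid}, \ref{a:den}, \ref{a:lc} and \ref{a:sm} hold, and let $\epsilon>0$.

a) Under \eqref{e:grid}, $\Pi^n(D_n\le(1+\epsilon)\bar\sigma\Delta_n)\to1$ a.s.

b) If also $E\|\Y\|<\infty$ and the grids are regular, then $\Pi^n(|D_n/\Delta_n-\sigma_*|\le\epsilon)\to1$ a.s.

c) If $E\|\Y\|<\infty$, then for any finite sets of directions, even data-dependent ones,
\[
\Pi^n\left(D_n\ge(1-\epsilon)\,\sigma_*\sqrt{\frac{(k-1)\log n}{2n}}\right)\to1\quad\text{a.s.}
\]
By part b, regular grids with $M_n\asymp n^{(k-1)/4}$ attain this bound.

d) Draw each $c$ from its marginal posterior and draw one independent uniform $\zeta$. Set each $\alpha$ equal to the $\zeta$-quantile of its posterior given $c$. Under \eqref{e:grid} the resulting region has $D_n=O_P(n^{-1/2})$, jointly in the data and the draw.
\end{theorem}

The proof is in Appendix \ref{app:4}. Part d leaves the posterior in each direction unchanged. The logarithm in part c is thus caused by independence across directions: the intersection retains the most inward of many independent errors.

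\section{Conclusion}

Posterior consistency was extended from one hyperplane with bounded data to all hyperplanes and their contour, with sharp conditions on the moments and on the number of directions. The results concern regions drawn from the posterior, as used for uncertainty bands, and not the plug-in region formed from posterior means. The moment converses and the rates were proven only for the location model. Their regression versions, and a coupling that gives correct frequentist coverage, are left open.

\appendix
\section*{Appendix}

\section{Preliminary results}

Put $\ut=\min(\tau,1-\tau)$. The letter $C$ denotes a constant free of $n$ and of the direction, which may change from line to line. Arguments are made along a fixed data sequence in an event of probability one, for large $n$. ``With high probability'' means with posterior probability tending to one. Two standard laws of large numbers are used. Averages of functions that are continuous in a compact index and have an integrable envelope converge uniformly a.s.\ \citep[Example 19.8]{vdv98}. If $E\|\Y\|^t<\infty$ with $0<t<1$, then $m_n=o(n^{1/t-1})$ a.s.\ (Marcinkiewicz--Zygmund).

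Checking signs shows that for real $x,x^*$ and $\psi\in\partial\rho_\tau(x^*)$,
\begin{equation}\label{e:sub}
\rho_\tau(x)\ge\psi x+|x|1_{(xx^*<0)},\qquad\rho_\tau(x^*)=\psi x^*.
\end{equation}
The first lemma is a uniform form of a familiar convexity argument \citep{hjort93}.

\begin{lemma}\label{l:cvx}
Let $t$ range over a compact metric space. Let $G(t,x)$ be continuous, and convex in $x\in\Re^j$ with unique minimizer $x_t$. Then $x_t$ is continuous. For each $\epsilon>0$ there is a $b>0$ with the following property. If the $G_n$ are convex in $x$ and converge to $G$ uniformly on compact sets, then for large $n$ and all $t$,
\[
G_n(t,x)-G_n(t,x_t)\ge b\|x-x_t\|\quad\text{whenever }\|x-x_t\|\ge\epsilon.
\]
\end{lemma}
\begin{proof}
The inequality $\min_{\|x-x_t\|=\epsilon}G(t',x)>G(t',x_t)$ holds at $t'=t$ and hence nearby. By convexity it forces $\|x_{t'}-x_t\|<\epsilon$. Compactness now gives $G(t,x)-G(t,x_t)\ge2b\epsilon$ on all the spheres $\|x-x_t\|=\epsilon$, for some $b>0$. The same holds for $G_n$ with $b\epsilon$, and convexity extends the bound outward.
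\end{proof}

The next lemma identifies the population quantities.

\begin{lemma}\label{l:pop}
Suppose Assumption \ref{a:den} holds.

a) If $0<Pr(r(\theta^*)<0)<1$ and $\theta\ne0$ is not a positive multiple of $\theta^*$, then $Pr(r(\theta)r(\theta^*)<0)>0$.

b) $\gamma(v)$ exists, is unique and is continuous in $v$, and $Pr(r(v,\gamma(v))<0)=\tau$.

c) If $E\|\Y\|<\infty$, then $\theta_{\bt0}$ exists, is unique and is continuous in $\bt$. It equals $\ell_u\cdot(v_u,\gamma(v_u))$, where $u\mapsto v_u$ is a bijection of $\Sp$.
\end{lemma}
\begin{proof}
a) The affine function $r(\theta^*)$ takes both signs on the connected open set, so it vanishes at a point of that set. Near that point the product is negative on a half-ball if $r(\theta)\ne0$ there, and on an open wedge otherwise.

b) The objective is finite, convex and differentiable. Its asymptotic slope along $g\ne0$ is $E\rho_\tau(-g'\W)>0$, so it has a minimizer. Let $\theta^*=(v,g^*)$ be one and put $\psi=\tau-1_{(r(\theta^*)<0)}$. Then $E[\psi\W]=0$, and in particular $Pr(r(\theta^*)<0)=\tau$. At any other $\theta=(v,g)$ the objective is larger by $E[\rho_\tau(r(\theta))-\psi r(\theta)]$, which is positive by \eqref{e:sub} and part a. Lemma \ref{l:cvx} gives continuity.

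c) Existence and uniqueness follow in the same way on $\Theta_u$. Continuity follows from Lemma \ref{l:cvx} in the original coordinates, with index $(\tau,[u\;\Gamma_u])$. Homogeneity of the loss gives the stated form. With $\psi$ as in part b put $z(v)=E[\psi\Y]$, so that $v'z(v)=E\rho_\tau(r(\theta^*))>0$. The first order conditions say that $v=v_u$ exactly when $u'v>0$ and $\Gamma_u'z(v)=0$. This means $u=z(v)/\|z(v)\|$.
\end{proof}

The function $E\min(|r(\theta)|,1)$ is continuous and positive on $\|\theta\|=1$. The uniform law and homogeneity thus give a $\kappa>0$ such that for large $n$
\begin{equation}\label{e:coer}
\kappa\|\theta\|\le L_n(\theta)\le m_n\|\theta\|\qquad\text{for all }\theta\in\Re^{k+p+1},
\end{equation}
uniformly for $\tau$ in compact sets. Next apply Lemma \ref{l:cvx} to $L_n(v,s)-L_n(v,0)$, whose summands are bounded by $\|s\|\|\W_i\|$. For each $\epsilon>0$ there is a $b>0$ such that for large $n$ and all $v\in\Sp$,
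\begin{equation}\label{e:off}
L_n(v,s)-L_n(v,\gamma(v))\ge b\qquad\text{whenever }\|s-\gamma(v)\|\ge\epsilon.
\end{equation}
In particular $\gamma_n\to\gamma$ uniformly. Neither display uses a moment of $\Y$.

The next lemma collects the posterior bounds. Part a is a standard type of estimate for log-concave densities.

\begin{lemma}\label{l:post}
a) Under a density proportional to $e^{-F}$ on $\Re^j$ with $F$ finite and convex, a set $\cA$ has probability at most $2^j\exp\{-(\inf_\cA F-F(x^*))/2\}$, for any $x^*$.

Under Assumptions \ref{a:iid}, \ref{a:den} and \ref{a:lc} the following hold for large $n$ and all $u$.

b) $\Pi_u^n(\cA)\le C\exp\{A\|\theta^*\|^2-\frac n2(\inf_\cA L_n-L_n(\theta^*))\}$ for any $\theta^*\in\Theta_u$.

c) $\Pi^n_u(\|\theta\|\ge2m_n/\kappa)\le Ce^{-n/2}$.

d) $\Pi^n_u(\|s-\gamma(v)\|\ge\epsilon\mid c)\le C\exp(C\ell^{1+\nu}-n\ell b/2)$, with $b$ from \eqref{e:off}.

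e) Let $\cA$ lie in a fixed bounded set, and let $\cA_t$ be obtained by adding a fixed $t>0$ to the intercept. Then $\Pi_u^n(\cA_t)\ge C^{-1}e^{-nt}\,\Pi_u^n(\cA)$.
\end{lemma}
\begin{proof}
By convexity,
\[
\int e^{-(F(x)+F(x^*))/2}dx\le\int e^{-F((x+x^*)/2)}dx=2^j\int e^{-F}.
\]
So $e^{(F-F(x^*))/2}$ has mean at most $2^j$, and Markov's inequality gives a. Assumption \ref{a:lc} gives $0\le V_\bt(\theta)\le2A\|\theta\|^{1+\nu}$, and b follows. For c take $\theta^*=(u,0)$ and use \eqref{e:coer}. For d apply a to $F(s)=n\ell L_n(v,s)+V_\bt(\ell v,\ell s)$ with $x^*=\gamma(v)$. For e, the shift changes $nL_n$ by at most $nt$ and $V_\bt$ by at most $C$.
\end{proof}

\section{Proof of Theorem \ref{thm:hyp}}\label{app:1}

The converse uses a result of \citet{kesten71}. A proof is included for completeness.

\begin{lemma}\label{l:kes}
If $\xi_i\ge1$ are i.i.d.\ with infinite mean and partial sums $\Sigma_n$, then $\limsup_n\xi_{n+1}/\Sigma_n=\infty$ a.s.
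\end{lemma}
\begin{proof}
Let $H(x)=Pr(\xi_1>x)$ and $\mu(x)=\int_0^xH=E\min(\xi_1,x)$. Fix $K$ and work on the event that $\xi_{n+1}\le K\Sigma_n$ eventually. There $\sum_nH(K\Sigma_n)<\infty$ a.s., by the conditional Borel--Cantelli lemma. The nonnegative variables
\[
K\min(\xi_{n+1},K\Sigma_n)\,H(K\Sigma_n)/\mu(K\Sigma_n)
\]
have conditional means $KH(K\Sigma_n)$, so they are a.s.\ summable on this event. Since $\log\mu$ is concave, they eventually dominate the increments of $\log\mu(K\Sigma_n)$. But $\mu(K\Sigma_n)\to\infty$, so the event is null.
\end{proof}

For unit vectors $u\ne\pm w$ define
\begin{equation}\label{e:circ}
\phi=\phi(u,w)=\|u-(u'w)w\|,\qquad\theta^\circ=\big((u-(u'w)w)/\phi^2,\;0\big).
\end{equation}
Then $\theta^\circ\in\Theta_u$, $\|\theta^\circ\|=1/\phi$, and the normal of $\theta^\circ$ is orthogonal to $w$. The next lemma measures the effect of one large observation.

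\begin{lemma}\label{l:big}
Let $p=0$, $w_n=\Y_n/\|\Y_n\|$, $T_n=\sum_{i<n}\|\Y_i\|$ and $\phi=\phi(u,w_n)$. Under Assumptions \ref{a:iid}, \ref{a:den} and \ref{a:lc}, for large $n$ with $\epsilon\|\Y_n\|\ge2\|\Y_1\|$,
\[
\Pi_u^n(|v'w_n|\ge\epsilon)\le C\exp\{A/\phi^2+T_n/\phi-\ut\epsilon\|\Y_n\|/4\}.
\]
\end{lemma}
\begin{proof}
On the event in question, $nL_n(\theta)\ge\ut|r_n(\theta)-r_1(\theta)|\ge\ut\epsilon\|\Y_n\|/2$. Also $nL_n(\theta^\circ)\le T_n/\phi$. Apply Lemma \ref{l:post}b.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyp}]
a) Assumption \ref{a:lc} implies Assumption \ref{a:supp}, by \eqref{e:coer} and because $V_\bt$ is nonnegative and uniformly bounded on bounded sets. Take $j$ from Assumption \ref{a:supp} and put
\[
\Lambda_n(\theta)=\sum_{j<i\le n}[\rho_\tau(r_i(\theta))-\rho_\tau(r_i(\theta_{\bt0}))].
\]
Apply the uniform law and Lemma \ref{l:cvx} with index $(\tau,[u\;\Gamma_u])$. They give a nonrandom $b>0$ with $\Lambda_n\ge3bn$ on $\|\theta-\theta_{\bt0}\|\ge\epsilon$, for all $\bt\in\cK$. Since $m_n$ is bounded, $\Lambda_n\le bn$ on $\|\theta-\theta_{\bt0}\|<\delta$ for a small fixed $\delta$. Thus
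\[
\Pi_\bt^n(\|\theta-\theta_{\bt0}\|\ge\epsilon)\le
e^{-2bn}\frac{\int e^{-jL_j}d\Pi_\bt}{\int_{\|\theta-\theta_{\bt0}\|<\delta}e^{-jL_j}d\Pi_\bt}.
\]
The ratio is free of $n$ and bounded on $\cK$.

b) Sufficiency follows from a by a union bound. Suppose $\log M_n\ge2tn$ infinitely often, for some $t>0$. Apply Lemma \ref{l:post}e to the ball of radius $t/2$ about $\theta_{\bt0}$. Each draw has error at least $t/2$ with probability at least $e^{-nt}/C$. By independence, some draw has such an error with high probability along the subsequence.

c) Lemma \ref{l:kes} with $\xi_i=1+\|\Y_i\|$ gives a subsequence on which $\|\Y_n\|/(n+T_n)\to\infty$. Let $w$ be a limit point of $w_n$ along it. If $u\ne\pm w$ and $\Pi_u^n$ converges to the point mass at $\theta_u^0=(c_u^0,\alpha_u^0)$, then Lemma \ref{l:big} gives $w'c^0_u=0$. Since $u'c_u^0=1$, it follows that $\|c_u^0\|\ge1/\phi(u,w)$, which is unbounded as $u\to w$. On the other hand, uniform convergence and Lemma \ref{l:post}c, used at one large $n$, give $\sup_u\|\theta_u^0\|\le1+2m_n/\kappa$. This is a contradiction.

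In the spherical case the subsequence depends only on the norms $\|\Y_i\|$. The $w_n$ along it are then i.i.d.\ uniform, so every $w$ is a limit point. Hence $c_u^0=0$, which is impossible.
\end{proof}

\section{Proof of Theorem \ref{thm:con}}\label{app:2}

Assumptions \ref{a:iid}, \ref{a:den} and \ref{a:lc} hold from here on. Define
\[
S_n(c)=\min_gL_n(c,g),\qquad\bar S_n=\max_{v\in\Sp}S_n(v),\qquad a_n(v)=S_n(v)/\bar S_n.
\]
The function $S_n$ is convex and positively homogeneous, and $S_n(-c)\le S_n(c)/\ut$. Hence $a_n$ is 1-Lipschitz. By \eqref{e:coer}, $\bar S_n\le m_n$ and $a_n\ge\kappa/m_n$. The next lemma finds many normals at which $a_n$ is bounded below, however heavy the tails are.

\begin{lemma}\label{l:good}
For $v_0\in\Sp$ and $0<\delta\le1/2$ there is a $v^*\in\Sp$ with $\|v^*-v_0\|\le2\delta$ and $a_n(v^*)\ge\ut\delta/2$.
\end{lemma}
\begin{proof}
Let $w\in\Sp$ attain $\bar S_n$ and put $v_1=(v_0+\delta w)/\|v_0+\delta w\|$. Then $\|v_1-v_0\|\le2\delta$. Subadditivity gives $\delta\bar S_n\le S_n(v_0+\delta w)+S_n(-v_0)$, so
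\[
\delta\le\tfrac32a_n(v_1)+a_n(v_0)/\ut\le(2/\ut)\max(a_n(v_0),a_n(v_1)).\qedhere
\]
\end{proof}

For $v^*\in\Sp$ let
\[
B_n(\theta,v^*)=\frac1n\sum_i|r_i(\theta)|\,1_{(r_i(\theta)\,r_i(v^*,\gamma_n(v^*))<0)}.
\]
Let $b_n(\delta)$ be the largest $b\in[0,1]$ such that $B_n((v,s),v^*)\ge b\|v-v^*\|$ for all $s$ and all $v,v^*\in\Sp$ with $\|v-v^*\|\ge\delta$.

\begin{lemma}\label{l:sep}
For each $\delta>0$, $\liminf_nb_n(\delta)>0$ a.s.
\end{lemma}
\begin{proof}
The function $\chi(\theta,\theta^*)=\min(|r(\theta)|,|r(\theta^*)|,1)1_{(r(\theta)r(\theta^*)<0)}$ is bounded and continuous in $(\theta,\theta^*)$. By Lemma \ref{l:pop}, $E\chi(\theta,(v^*,\gamma(v^*)))$ has a positive minimum on the compact set
\[
\{(\theta,v^*):\|\theta\|=1,\ v^*\in\Sp,\ \big\|c-\|c\|v^*\big\|\ge\delta\|c\|\}.
\]
The uniform law and $\gamma_n\to\gamma$ bound $B_n$ below on this set. The claim follows since $B_n$ is homogeneous in $\theta$, $\|(v,s)\|\ge1$ and $\|v-v^*\|\le2$.
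\end{proof}

The next lemma is the main step. It is a quantitative posterior version of the correspondence between projection quantiles and directional quantiles studied by \citet{paindaveine11}.

\begin{lemma}\label{l:aim}
For large $n$ the following holds for all $u,v^*\in\Sp$ and $\delta>0$. Put $a=a_n(v^*)$ and $b=b_n(\delta)$. If $\|u-u_n(v^*)\|\le ab/(8m_n)$, then $u'v^*\ge a/2$ and
\[
\Pi_u^n(\|v-v^*\|\ge\delta)\le C\exp(C/a^2-nb\delta/4).
\]
\end{lemma}
\begin{proof}
Put $z=z_n(v^*)$. Averaging \eqref{e:sub} and using $\sum_i\psi_i\W_i=0$ gives
\[
L_n(\theta)\ge c'z+B_n(\theta,v^*)\quad\text{for all }\theta,\qquad z'v^*=S_n(v^*).
\]
Thus $0<\|z\|\le\bar S_n\le m_n$ and $u_n(v^*)'v^*\ge a$. It follows that $u'v^*\ge a/2$. The point $\theta^*=(c^*,g^*)=(v^*,\gamma_n(v^*))/(u'v^*)$ lies in $\Theta_u$, with $\|\theta^*\|\le C/a$ and $L_n(\theta^*)=z'c^*$.

For $\theta=\ell\cdot(v,s)\in\Theta_u$ one has $\ell=1/(u'v)$, so
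\[
\|c-c^*\|=\frac{\ell}{u'v^*}\,\|(u'v^*)v-(u'v)v^*\|\le\frac{4\ell}{a}\|v-v^*\|.
\]
Since $u'(c-c^*)=0$,
\[
|z'(c-c^*)|\le m_n\|u_n(v^*)-u\|\,\|c-c^*\|\le\ell b\|v-v^*\|/2.
\]
If $\|v-v^*\|\ge\delta$, then $B_n(\theta,v^*)\ge\ell b\|v-v^*\|$, and so $L_n(\theta)-L_n(\theta^*)\ge b\delta/2$. Apply Lemma \ref{l:post}b.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:con}]
Fix a small $\delta>0$. In both parts $m_n^\nu=o(n)$. Parts c and d of Lemma \ref{l:post} and a union bound show that $\max_j|s_j'\bar x-q(v_j)|\le\delta$ with high probability.

Take a finite $\delta$-net of $\Sp$, and for each of its points take $v^*$ from Lemma \ref{l:good}. In part a, some $u\in U_n$ lies within $h_n=o(1/m_n)$ of $u_n(v^*)$. In part b, move $v^*$ to the nearest point of $U_n$, which keeps $a_n(v^*)\ge\ut\delta/4$, and take $u=u_n(v^*)$. In either case Lemmas \ref{l:sep} and \ref{l:aim} apply. So with high probability every unit vector is within $5\delta$ of some $v_j$.

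These two properties make $D_n$ small. Translate both regions so that $R$ contains a ball of radius $\varrho>\delta$ about the origin. Then $q\le-\varrho$, and $(1-\delta/\varrho)R\subset R_n$. Let $\omega$ be the modulus of continuity of $q$. For $y\in R_n$ and every $v\in\Sp$,
\[
v'y\ge q(v)-\omega(5\delta)-\delta-5\delta\|y\|.
\]
The choice $v=-y/\|y\|$ gives $\|y\|\le C$. Hence $R_n\subset(1+(\omega(5\delta)+C\delta)/\varrho)R$. As $R$ is bounded and $\delta$ is arbitrary, the contour is consistent.

Finally suppose $E\log(1+\|\Y\|)<\infty$. Then $\log m_n=o(n)$ a.s.\ by the Borel--Cantelli lemma. Choose $N_1<N_2<\cdots$ with $Pr(\sup_{n\ge N_j}n^{-1}\log m_n>1/j)\le2^{-j}$, and set $\epsilon_n=1/j$ for $N_j\le n<N_{j+1}$. Almost surely $m_n\le e^{n\epsilon_n}$ eventually. Maximal $(e^{-n\epsilon_n}/n)$-separated subsets of $\Sp$ are the required grids.
\end{proof}

\section{Proof of Theorem \ref{thm:nec}}\label{app:3}

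The next lemma bounds the Hausdorff distance from below.

\begin{lemma}\label{l:gap}
Let $Q$ be a convex body and $q_Q(w)=\min_{y\in Q}w'y$. Let $D$ be its Hausdorff distance from an intersection of halfspaces $\{y:v_j'y\ge s_j\}$ with $v_j\in\Sp$.

a) $D\ge\sup_j(s_j-q_Q(v_j))$.

b) $D\ge\frac12\inf_j(v_j'y-q_Q(v_j))$ for every $y\in\partial Q$.

c) If $Q$ is not a prism, then for each $w\in\Sp$ there is an $\epsilon>0$ such that $D\ge\epsilon$ whenever all but two of the $v_j$ satisfy $|v_j'w|\le2\epsilon$.
\end{lemma}
\begin{proof}
For a, consider a point of $Q$ attaining $q_Q(v_j)$. For b, let $\omega$ be the infimum, suppose $D<\omega$, and let $v$ be an inward unit normal at $y$. By a, the point $y-(\omega-D)v$ lies in every halfspace. Its distance from $Q$ is $\omega-D$, so $\omega-D\le D$.

For c, take three distinct regular normals not orthogonal to $w$. Surround them by disjoint open caps that avoid a band $\{v:|v'w|\le2\epsilon\}$. One cap contains no $v_j$. At the corresponding regular point $y$, the continuous function $v'y-q_Q(v)$ is positive outside that cap and hence bounded below there. Apply b and decrease $\epsilon$ if needed.
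\end{proof}

Volume comparison shows that a regular grid has $M_n\asymp h_n^{1-k}$. It also shows that a cap of radius $\varrho\in[2h_n,1]$ contains at least $\varrho^{k-1}M_n/C$ grid points. By continuity of $q$, each $y\in\partial R$ satisfies $v'y=q(v)$ for some $v$. At a regular point this $v$ must be the regular normal.

\begin{proof}[Proof of Theorem \ref{thm:nec}a]
Assume the contour is consistent.

\emph{Step 1: $\log M_n=O(n)$.} Let $w$ minimize $S_n$ on $\Sp$, and let $u'w\ge1/2$. The point $\theta^*=(w,\gamma_n(w))/(u'w)$ is bounded and has $L_n(\theta^*)\le2S_n(w)$. If $\ell\ge3$ then $L_n(\theta)\ge3S_n(w)\ge L_n(\theta^*)+\kappa$. By parts b and d of Lemma \ref{l:post}, the set $\{\ell\le3,\ |s-q(v)|\le1\}$ has posterior probability at least $1/2$. Adding a large fixed $t$ to the intercept moves it into $\{s\ge q_R(v)+1\}$. By Lemma \ref{l:post}e this last set has probability at least $e^{-nt}/C$. There are at least $M_n/C$ such directions $u$. If $\log M_n\ge2tn$ infinitely often, then independence and Lemma \ref{l:gap}a give $D_n\ge1$ with high probability along a subsequence, a contradiction.

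\emph{Step 2: the logarithmic moment.} Suppose it is infinite. Lemma \ref{l:kes} with $\xi_i=1+\log(1+\|\Y_i\|)$ gives a subsequence on which
\[
\frac{\log\|\Y_n\|}{n+\log(1+T_n)}\to\infty\qquad\text{and}\qquad w_n\to w.
\]
By Step 1 and the separation of the grid, all but two directions have $\phi(u,w_n)\ge e^{-Cn}$. For any $\epsilon>0$, the bounds of Lemma \ref{l:big} summed over these directions tend to zero. This contradicts consistency by Lemma \ref{l:gap}c.

\emph{Step 3: $\log M_n=o(n)$.} By Step 2, $\log m_n=o(n)$. Since $R$ is not a prism, $\Re^k$ has a basis of regular normals. By subadditivity and $S_n(-c)\le S_n(c)/\ut$, one of them, $v^*$, has $a_n(v^*)\ge a_0$, where $a_0>0$ is fixed. Let $y$ be its regular point, so that $y'v^*=q(v^*)$.

Suppose $\log M_n\ge3tn$ infinitely often, for some $t>0$, and fix a small $\delta\le a_0/4$. The cap of radius $a_0b_n(\delta)/(8m_n)=e^{-o(n)}$ about $u_n(v^*)$ then contains at least $e^{2tn}$ grid points. For each of them, Lemmas \ref{l:aim} and \ref{l:post}d show that with probability at least $1/2$,
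\[
\|v-v^*\|<\delta,\qquad\ell=1/(u'v)\le4/a_0,\qquad|s-q(v)|\le\delta.
\]
Adding $t$ to the intercept raises $s$ by at least $a_0t/4$. For small $\delta$ the shifted hyperplane therefore has $s-v'y\ge a_0t/8$. Lemma \ref{l:post}e and independence give $D_n\ge a_0t/8$ with high probability along the subsequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}b]
The distribution function of each $v'\Y$ is within $\eta$ of the standard normal one, $\Phi$. So for small $\eta$, $R$ lies between two centered balls with radii arbitrarily close to $|\Phi^{-1}(\tau)|$. A convex body is the intersection of its supporting halfspaces at regular points \citep[Theorem 18.8]{rockafellar70}. By Lemma \ref{l:gap}c and rotation invariance, prisms are therefore bounded away from a given ball. Thus for small $\eta$, $R$ is not a prism and has the origin in its interior.

Put $T=\sum_{i\le n}|\mathbf e_1'\Y_i|$. By the Borel--Cantelli lemma, $T/n^2\to\infty$ along a subsequence. Use \eqref{e:circ} with $w=\mathbf e_1$. The other coordinates of $\Y$ are integrable, so $nL_n(\theta)\ge\ut(T|c_1|-Cn\|\theta\|)$. With \eqref{e:coer} this gives the first of the bounds
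\begin{equation}\label{e:T}
nL_n(\theta)\ge T|c_1|/C,\qquad nL_n(\theta^\circ)\le Cn/\phi,
\end{equation}
and the second holds because $\theta^\circ$ has $c_1=0$. Along a further subsequence one of two cases occurs.

\emph{Case 1: $nh_n$ is bounded away from zero.} Then $M_n=O(n^{k-1})$ and all but two directions have $\phi\ge1/(Cn)$. For these, Lemma \ref{l:post}b and \eqref{e:T} give $\Pi_u^n(|v'\mathbf e_1|\ge\epsilon)\le C\exp(Cn^2-\epsilon T/C)$. Lemma \ref{l:gap}c then rules out consistency.

\emph{Case 2: $nh_n\to0$.} Choose a grid direction with $\phi\asymp\max(h_n,T^{-1/2})$. Then $n\phi\to0$ and $T\phi/n\to\infty$. Fix $K$ and let $\theta^1$ minimize $L_n$ on $\cA=\{\theta\in\Theta_u:\|\theta\|\le Kn\}$. On $\cA$ one has $1=u'c\le|c_1|+Kn\phi$. So \eqref{e:T} gives $nL_n(\theta^1)\ge T/C$, while $nL_n(\theta^\circ)=o(T)$. The point $\theta^*=(1-n\phi)\theta^1+n\phi\,\theta^\circ$ has norm at most $(K+1)n$. By convexity,
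\[
nL_n(\theta^1)-nL_n(\theta^*)\ge n\phi T/C,
\]
which is of larger order than $n^2$. Lemma \ref{l:post}b gives $\Pi_u^n(\cA)\to0$, for every $K$.

Given $c$, the negative log density $F$ of $\alpha$ satisfies $F(\alpha)-F(0)\ge\alpha^2/(2\varsigma^2)-n|\alpha|$. By Lemma \ref{l:post}a, $|\alpha|\le4\varsigma^2n$ with high probability. Hence $s=\alpha/\ell\to0$ in posterior probability. The origin is interior to $R$, so Lemma \ref{l:gap}a bounds $D_n$ away from zero with high probability.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:4}

Let $y(v)$ be the point of $\partial R$ with inward normal $v$. Every unit vector is a regular normal, so $q=q_R$. Blaschke's rolling theorem \citep[Section 3.2]{schneider14} gives $0<\varrho_1\le\varrho_2$ such that $R$ contains the ball of radius $\varrho_1$ about $y(v)+\varrho_1v$ and lies in the ball of radius $\varrho_2$ about $y(v)+\varrho_2v$. Hence
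\begin{equation}\label{e:roll}
\tfrac12\varrho_1\|w-v\|^2\le w'y(v)-q(w)\le\tfrac12\varrho_2\|w-v\|^2,\qquad v,w\in\Sp.
\end{equation}
Suppose $\max_j|s_j-q(v_j)|\le t\le\varrho_1$ and every unit vector is within $\delta\le1$ of some $v_j$. Then
\begin{equation}\label{e:up}
D_n\le\frac{t+\varrho_2\delta^2/2}{1-\delta^2/2}.
\end{equation}
Indeed, each point of $R$ is within $t$ of the center of a ball of radius $t$ inside $R$, and that center lies in $R_n$. A point of $R_n\setminus R$ has the form $y(v)-xv$, where $x$ is its distance from $R$. The constraint with $\|v_j-v\|\le\delta$ and \eqref{e:roll} then bound $x$ as stated.

Let $\varepsilon_n$ be the largest absolute difference between empirical and true probabilities over intersections of two halfspaces. This is a Vapnik--Chervonenkis class, so $\varepsilon_n=O_P(n^{-1/2})$ and $\varepsilon_n=O(\sqrt{\log\log n/n})$ a.s.\ \citep{kuelbs80}. The next lemma shows how finely the normals fill the sphere.

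\begin{lemma}\label{l:fill}
Suppose Assumption \ref{a:sm} and \eqref{e:grid} hold, $\delta_n\to0$ and $n^{1/4}\delta_n\to\infty$. With high probability every unit vector is within $4\delta_n$ of some $v_j$.
\end{lemma}
\begin{proof}
Let $\delta=\|v-v^*\|\ge n^{-1/4}$. Since $\gamma_n\to q$ uniformly, the hyperplane $\{y:y'v^*=\gamma_n(v^*)\}$ contains the center $y_0$ of a ball of fixed radius on which the density is bounded below by a fixed constant. Suppose $v'y_0\ge s$; the other case is the same with signs reversed. The wedge $\{(y-y_0)'v^*<0<(y-y_0)'v\}$ fills a fraction at least $\delta/(2\pi)$ of the ball. The slab $\{0<(y-y_0)'v<\eta\delta\}$ fills a fraction at most $C\eta\delta$. So for a small fixed $\eta$ the set
\[
\{y:y'v^*<\gamma_n(v^*),\ v'y-s\ge\eta\delta\}
\]
has probability at least $\delta/C$. The same holds for its empirical measure, since $\varepsilon_n=o(n^{-1/4})$. Thus $B_n((v,s),v^*)\ge\delta^2/C$, and $b_n(\delta_n)\ge\delta_n/C$.

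Take a $\delta_n$-net with $O(n^k)$ points, and for each take $v^*$ from Lemma \ref{l:good}. Then $a_n(v^*)\ge\max(\ut\delta_n/2,\kappa/m_n)$. Since $h_nm_n^2=o(\delta_n)$, some grid direction meets the condition of Lemma \ref{l:aim}. Its failure probability is at most $C\exp(C/\delta_n^2-n\delta_n^2/C)\le e^{-\sqrt n}$. A union bound finishes the proof.
\end{proof}

The last lemma gives the exact tail exponent of the offset.

\begin{lemma}\label{l:tail}
Suppose Assumption \ref{a:sm} holds, $t_n\to0$ and $t_n/(\varepsilon_n+m_n^\nu/n+n^{-1/2})\to\infty$. For either sign, uniformly in $u$ and in $c$ with $\ell\le2m_n/\kappa$,
\[
\log\Pi_u^n\big(\pm(s-q(v))>t_n\mid c\big)=-(1+o(1))\,n\ell f_v(q(v))\,t_n^2/2.
\]
\end{lemma}
\begin{proof}
The conditional density of $s$ is proportional to $e^{-F}$, where $F(s)=n\ell L_n(v,s)+V_\bt(\ell v,\ell s)$. Near $q(v)$, almost everywhere,
\[
F'(s)=n\ell\{Pr(v'\Y\le s)-\tau+O(\varepsilon_n+m_n^\nu/n)\}.
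\]
Put $N=n\ell f_v(q(v))t_n^2$ and $G(x)=\{F(q(v)+t_nx)-F(q(v))\}/N$. Then $N\to\infty$, and for any small $\eta>0$ eventually $|G(x)-x^2/2|\le\eta$ on $[-2,2]$. Both statements are uniform. Convexity gives $G(x)\ge(1/2-\eta)|x|$ for $|x|\ge1$. Hence for large $N$,
\[
\eta e^{-N((1+\eta)^2/2+\eta)}\le\int_{\pm x>1}e^{-NG}\le e^{-N(1/2-\eta)},\qquad
\eta e^{-2N\eta}\le\int e^{-NG}\le4e^{N\eta}.
\]
Divide, take logarithms and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Fix a small $\eta>0$.

a) Condition \eqref{e:grid} implies $M_n\ge n^{(k-1)/4}/C$, so Lemma \ref{l:tail} applies with $t_n=(1+\eta)\bar\sigma\Delta_n$. With Lemma \ref{l:post}c it gives
\[
\Pi^n\big(\max_j|s_j-q(v_j)|>t_n\big)\le2M_n^{-\eta}+CM_ne^{-n/2}\to0.
\]
Use Lemma \ref{l:fill} with $\delta_n=n^{-1/4}(\log n)^{1/8}$, for which $\delta_n^2=o(\Delta_n)$. Then apply \eqref{e:up}.

b) By Theorem \ref{thm:hyp}a, with high probability all draws have $\ell f_v(q(v))\ge\sigma_*^{-2}/(1+\eta/2)$. The argument for part a then gives the upper bound with $\sigma_*$ in place of $\bar\sigma$.

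For the lower bound, suppose $J_n$ of the directions have $\sigma(u)\ge\sigma_0>0$, where $C^{-1}\log n\le\log J_n=o(n)$. Put $t_n=(1-\eta)\sigma_0\sqrt{2\log J_n/n}$. By Theorem \ref{thm:hyp}a and Lemma \ref{l:tail}, each of these draws has $s-q(v)>t_n$ with probability at least $\frac12J_n^{-(1-\eta)}$. By independence and Lemma \ref{l:gap}a,
\begin{equation}\label{e:low}
D_n\ge(1-\eta)\,\sigma_0\sqrt{2\log J_n/n}\quad\text{with high probability.}
\end{equation}
This step places no condition on the other directions. Let $u_*$ maximize $\sigma$, and let $\mathcal N$ be an open cap about $u_*$ on which $\sigma\ge(1-\eta)\sigma_*$. A regular grid has at least $M_n/C$ points in $\mathcal N$, so \eqref{e:low} gives the lower bound.

c) Divide the integers $n$ into three cases, with $K=(k-1)\sigma_*^2/\min_u\sigma(u)^2$.

If $M_n\ge n^K$, apply \eqref{e:low} to $\lfloor n^K\rfloor$ directions with $\sigma_0=\min_u\sigma(u)$.

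If $\mathcal N$ contains at least $J_n=\lceil n^{(1-\eta)(k-1)/4}\rceil$ directions, then \eqref{e:low} gives $D_n\ge(1-\eta)^{5/2}\sigma_*\sqrt{(k-1)\log n/(2n)}$ with high probability.

Suppose neither holds. The map $u\mapsto v_u$ is continuous and injective, so $\|v_u-v_{u_*}\|\ge2\varrho$ outside $\mathcal N$, for some $\varrho>0$. By Theorem \ref{thm:hyp}a and $M_n<n^K$, with high probability fewer than $J_n$ drawn normals lie within $\varrho$ of $v_{u_*}$. By volume comparison, some unit vector $v$ within $\varrho/2$ of $v_{u_*}$ is then at distance at least $n^{-(1-\eta)/4}/C$ from all drawn normals. Lemma \ref{l:gap}b at $y(v)$ and \eqref{e:roll} give $D_n\ge n^{-(1-\eta)/2}/C$, which exceeds the claimed bound.

d) Let $K_n\to\infty$ with $t_n=K_nn^{-1/2}\to0$. The hypothesis of Lemma \ref{l:tail} holds in probability, and hence almost surely along a further subsequence of any subsequence. So the supremum $\eta_n$ of the conditional tail probabilities in that lemma tends to zero in probability. By Lemma \ref{l:post}c, all draws have $\ell\le2m_n/\kappa$ with high probability. If also $\eta_n<\zeta<1-\eta_n$, then $|s_j-q(v_j)|\le t_n$ for every $j$ simultaneously. Lemma \ref{l:fill} involves only the normals, so it applies with $\delta_n^2=t_n$. By \eqref{e:up}, $D_n\le CK_nn^{-1/2}$ with probability tending to one. Since $K_n$ may grow arbitrarily slowly, $D_n=O_P(n^{-1/2})$.
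\end{proof}

\end{document}
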